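# A Short Proof of Local Convergence for Multiplier Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Börgens, Kanzow, and Steck for the safeguarded augmented Lagrangian method in Banach spaces. The theorem concerns a KKT point satisfying the second-order sufficient condition in the Hilbert space where the constraint is penalized, and it needs no constraint qualification. It provides approximate local solutions of the subproblems for large penalty parameters. It also gives strong convergence of the iterates if the subproblems are minimized, with vanishing tolerances, in a small ball around the point. We derive both assertions from one inequality, obtained by comparing the augmented Lagrangian with the classical exact penalty function. The inequality also gives an explicit error bound. Under a compactness assumption, the argument covers second-order conditions in the original Banach constraint space as well.

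**Keywords.** Augmented Lagrangian method, Banach space, second-order sufficient condition, exact penalty function, strong local convergence.

**AMS subject classifications.** 49K, 49M, 65K, 90C.

## 1 Introduction

This paper is concerned with the local behavior of multiplier methods for the problem

$$\underset{x\in C}{\text{minimize}}\ f(x)\quad\text{subject to}\quad G(x)\in K. \tag{$P_Y$}$$

Here $X$ and $Y$ are real Banach spaces, $f:X\to\mathbb R$, $G:X\to Y$, and the sets $C\subseteq X$ and $K\subseteq Y$ are nonempty, closed, and convex.

The augmented Lagrangian method [2, 16] replaces $(P_Y)$ by a sequence of penalized problems over $C$. For finite-dimensional nonlinear programs, Fernández and Solodov [11] proved local convergence under the second-order sufficient condition (SOSC), assuming that the multiplier estimates start near an optimal multiplier. For extensions based on quadratic growth of the augmented Lagrangian, see [13].

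Börgens, Kanzow, and Steck [6] treated $(P_Y)$ with multiplier estimates that are merely bounded. Their main result [6, Thm. 7.2, Cor. 7.3] says that, under SOSC in the penalization space, the subproblems with large penalty parameter have approximate local solutions near the KKT point, and that the method converges strongly if it selects such points with vanishing tolerances. Related local analyses appear in Steck's thesis [17] and, for state-constrained optimal control, in [14]. De Marchi and Mehlitz [8] adapt the arguments of [17] to finite-dimensional composite problems.

The proof in [6] is built on sequences. A growth property for asymptotically feasible sequences (Theorem 6.2 there) yields a convergence criterion (Corollary 6.3). The two hypotheses of this criterion are then verified once for divergent penalty parameters (Lemma 7.1), and again for bounded ones by means of the global convergence theory (Lemma 4.2 and Theorem 4.3).

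Our purpose is to replace this chain by one lemma and a three-line computation. The lemma says that the nonsmooth penalty function $f+M\operatorname{dist}(G(\cdot),K)$ grows quadratically on $C$ near the solution $\bar x$, whether or not the constraint is satisfied. The computation compares this function with the augmented Lagrangian. For every $\varepsilon$-minimizer $x$ of the localized subproblem, it gives

$$c\|x-\bar x\|_X^2\le \varepsilon+\min\Big\{aV,\ \frac{a^2}{2\rho}\Big\}, \tag{1.1}$$

where $a,c>0$ are constants, $\rho$ is the penalty parameter, and $V$ is the residual monitored by the algorithm. The penalty update forces $V\to0$ or $\rho\to\infty$, so convergence is immediate. No separate analysis of feasibility or of objective values is needed, and uniformity in the multiplier estimate is visible in the formula.

The ingredients are classical. That SOSC makes a nonsmooth penalty function exact goes back at least to Han and Mangasarian [12]; see also [4, 7] and [5, Ch. 3]. We prove the version we need by the usual contradiction argument for sufficient conditions. The slack-variable form of the augmented Lagrangian can be found in [2, 16], and it is used for bounded penalty parameters in, for instance, [3, Thm. 3.5]. Absorbing a linear term into the quadratic penalty is standard in convex optimization, cf. [18, Lem. 1]. As in [6], approximate stationarity comes from Ekeland's principle. Our contribution is the combination of these tools into (1.1) and the resulting proof, which uses no result of [6].

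### The Problem Setting

We work in the framework of [6]. There are a real Hilbert space $H$, a continuous, linear, dense embedding $e:Y\hookrightarrow H$, and a closed convex set $\mathcal K\subseteq H$ such that $K=e^{-1}(\mathcal K)$. Suppressing $e$, we can write the problem as

$$\underset{x\in C}{\text{minimize}}\ f(x)\quad\text{subject to}\quad G(x)\in \mathcal K. \tag{$P_H$}$$

The algorithm penalizes the constraint in $H$. Since $(P_H)$ is itself of the form $(P_Y)$, any definition or result for $(P_Y)$ applies to it with $(H,\mathcal K)$ in place of $(Y,K)$ and $H^*\cong H$. We indicate this by the words "with respect to $H$".

Section 2 lists the standard facts we use, and Section 3 describes the method. The growth lemma is proved in Section 4. Section 5 contains the main theorem and its counterpart for SOSC with respect to $Y$, and Section 6 concludes.

### Notation

We write $\langle\cdot,\cdot\rangle$ for duality pairings, $(\cdot,\cdot)$ for the scalar product of $H$, $d_S$ for the distance to a set $S$, and $P_{\mathcal K}$ for the projection onto $\mathcal K$. In particular, $d_K$ is measured in $Y$ and $d_{\mathcal K}$ in $H$. The ball $B_r(\bar x)$ is closed, and $U_r:=C\cap B_r(\bar x)$. Primes denote Fréchet derivatives in $x$. For $\varepsilon\ge0$, an *$\varepsilon$-minimizer* of $F$ on $S$ is a point $x\in S$ with $F(x)\le F(y)+\varepsilon$ for all $y\in S$.

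## 2 Preliminaries

For a convex set $S$ and $x\in S$, the tangent and normal cones are

$$\mathcal T_S(x):=\operatorname{cl}\{t(s-x): t\ge0,\ s\in S\},\qquad \mathcal N_S(x):=\{\phi:\langle\phi,s-x\rangle\le0\ \ \forall s\in S\}.$$

The Lagrangian of $(P_Y)$ is $\mathcal L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$.

**Definition 2.1** (KKT point)**.** A pair $(\bar x,\bar\lambda)\in X\times Y^*$ is a *KKT point* of $(P_Y)$ if $\bar x$ is feasible, $-\mathcal L'(\bar x,\bar\lambda)\in\mathcal N_C(\bar x)$, and $\bar\lambda\in\mathcal N_K(G(\bar x))$.

The following textbook results serve only to produce approximately stationary points of the subproblems. They play no role in (1.1).

**Proposition 2.2.**

(a) (Ekeland [9].) *Let $S$ be a nonempty closed subset of $X$, let $F:S\to\mathbb R$ be continuous and bounded below, and let $\varepsilon>0$. Then $F$ has an $\varepsilon$-minimizer $x$ on $S$ such that $F(y)+\varepsilon^{1/2}\|y-x\|_X\ge F(x)$ for all $y\in S$.*

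(b) (Convex sum rule [10, Ch. I].) *If $x$ minimizes a continuous convex function $\varphi:X\to\mathbb R$ on $C$, then $0\in\partial\varphi(x)+\mathcal N_C(x)$.*

(c) ([1, Ch. 12].) *The function $d_{\mathcal K}^2$ is Fréchet differentiable on $H$.*

## 3 The Safeguarded Multiplier Method

For $x\in X$, $w\in H$, and $\rho>0$, the *augmented Lagrangian* and the *residual* are

$$\begin{aligned}
\mathcal L_\rho(x,w)&:=f(x)+\frac\rho2\,d_{\mathcal K}^2\Big(G(x)+\frac w\rho\Big)-\frac{\|w\|_H^2}{2\rho},\\
V(x,w,\rho)&:=\Big\|G(x)-P_{\mathcal K}\Big(G(x)+\frac w\rho\Big)\Big\|_H .
\end{aligned}$$

Expanding the square gives the slack-variable form

$$\mathcal L_\rho(x,w)=f(x)+\min_{z\in\mathcal K}\Big\{(w,G(x)-z)+\frac\rho2\|G(x)-z\|_H^2\Big\}.$$

The minimum is attained at $z=P_{\mathcal K}(G(x)+w/\rho)$, where $\|G(x)-z\|_H$ equals $V:=V(x,w,\rho)$. At a feasible point $\bar x$, the choice $z=G(\bar x)$ is admissible. Consequently,

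$$d_{\mathcal K}(G(x))\le V,\qquad \mathcal L_\rho(x,w)\ge f(x)-\|w\|_HV+\frac\rho2V^2,\qquad \mathcal L_\rho(\bar x,w)\le f(\bar x). \tag{3.1}$$

The method under study is [6, Alg. 3.3]. We omit the stopping test since we consider infinite runs.

**Algorithm 3.1** (Safeguarded multiplier method)**.** Fix $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$, and a nonempty bounded set $B\subseteq H$. For $k=0,1,\dots$, do the following.

**Step 1.** Select $w^k\in B$ and an approximate solution $x^{k+1}$ of $\min_{x\in C}\mathcal L_{\rho_k}(x,w^k)$.

**Step 2.** Put $V_{k+1}:=V(x^{k+1},w^k,\rho_k)$ and
$$\lambda^{k+1}:=w^k+\rho_k\big[G(x^{k+1})-P_{\mathcal K}\big(G(x^{k+1})+w^k/\rho_k\big)\big].$$

**Step 3.** If $k=0$ or $V_{k+1}\le\tau V_k$, put $\rho_{k+1}:=\rho_k$. Otherwise, put $\rho_{k+1}:=\gamma\rho_k$.

In practice $w^k$ is a truncation of $\lambda^k$, but the analysis uses only $w^k\in B$.

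## 4 Second-Order Sufficient Conditions and Exact Penalization

We use the second-order condition of [6, Def. 6.1], which is adapted from [5]. For convenience, the accompanying smoothness assumptions are included in the definition.

**Definition 4.1** (SOSC)**.** A KKT point $(\bar x,\bar\lambda)$ of $(P_Y)$ satisfies *SOSC* if $f$ and $G$ are continuously differentiable near $\bar x$ and twice differentiable at $\bar x$, and there are $\eta,\sigma>0$ such that $\mathcal L''(\bar x,\bar\lambda)(d,d)\ge\sigma\|d\|_X^2$ for all $d$ in the cone

$$\mathcal C_\eta(\bar x):=\Big\{d\in\mathcal T_C(\bar x):\ f'(\bar x)d\le\eta\|d\|_X,\ \ \operatorname{dist}\big(G'(\bar x)d,\mathcal T_K(G(\bar x))\big)\le\eta\|d\|_X\Big\}.$$

The next lemma is the only place where second derivatives occur.

**Lemma 4.2** (Growth of the exact penalty function)**.** *Let $(\bar x,\bar\lambda)$ be a KKT point of $(P_Y)$ satisfying SOSC, and put $M:=1+\|\bar\lambda\|_{Y^*}$ and $c:=\sigma/4$. Then there is $\bar r>0$ such that*

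$$c\|x-\bar x\|_X^2\le f(x)-f(\bar x)+M\,d_K(G(x))\qquad\text{for all }x\in U_{\bar r}. \tag{4.1}$$

*Proof.* Otherwise, (4.1) fails at points $x^k=\bar x+d^k\in C$ with $0\ne d^k\to0$. Put $t_k:=\|d^k\|_X$ and $\delta_k:=d_K(G(x^k))$. The KKT conditions give $\mathcal L'(\bar x,\bar\lambda)d^k\ge0$ and

$$\langle\bar\lambda,G(x^k)-G(\bar x)\rangle\le\inf_{z\in K}\langle\bar\lambda,G(x^k)-z\rangle\le\|\bar\lambda\|_{Y^*}\delta_k .$$

Hence, by Taylor's formula,

$$\begin{aligned}
c\,t_k^2&>f(x^k)-f(\bar x)+M\delta_k\\
&\ge\delta_k+\mathcal L(x^k,\bar\lambda)-\mathcal L(\bar x,\bar\lambda)\ \ge\ \delta_k+\tfrac12\mathcal L''(\bar x,\bar\lambda)(d^k,d^k)+o(t_k^2).
\end{aligned}\tag{4.2}$$

The first inequality implies $f'(\bar x)d^k\le o(t_k)$, and the whole chain implies $\delta_k=O(t_k^2)$. Since $K-G(\bar x)\subseteq\mathcal T_K(G(\bar x))$, it follows that

$$\operatorname{dist}\big(G'(\bar x)d^k,\mathcal T_K(G(\bar x))\big)\le d_K\big(G(\bar x)+G'(\bar x)d^k\big)\le\delta_k+o(t_k)=o(t_k).$$

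As $d^k\in C-\bar x\subseteq\mathcal T_C(\bar x)$, we have $d^k\in\mathcal C_\eta(\bar x)$ for large $k$. Now SOSC turns (4.2) into $c\,t_k^2>2c\,t_k^2+o(t_k^2)$, which is impossible. □

We always take $\bar r$ so small that $f$ and $G$ are differentiable on a neighborhood of $B_{\bar r}(\bar x)$.

## 5 Local Minimizers and Strong Convergence

We can now prove the main result. Its second part is [6, Thm. 7.2], with explicit values of $\bar\rho$ and $\bar\varepsilon$.

**Theorem 5.1.** *Let $(\bar x,\bar\lambda)\in X\times H$ be a KKT point of $(P_H)$ satisfying SOSC with respect to $H$, and let $M,c,\bar r$ be given by Lemma 4.2 for $(P_H)$. Let $r\in(0,\bar r]$, let $B\subseteq H$ be nonempty and bounded, and put*

$$a:=M+\sup_{w\in B}\|w\|_H,\qquad\bar\rho:=\frac{a^2}{cr^2},\qquad\bar\varepsilon:=\frac{cr^2}{2}.$$

*Then, for all $w\in B$, $\rho>0$, and $\varepsilon\ge0$, every $\varepsilon$-minimizer $x$ of $\mathcal L_\rho(\cdot,w)$ on $U_r$ satisfies*

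$$c\|x-\bar x\|_X^2\le\varepsilon+\min\Big\{aV(x,w,\rho),\ \frac{a^2}{2\rho}\Big\}. \tag{5.1}$$

*Moreover, for all $w\in B$, $\rho\ge\bar\rho$, and $\varepsilon\in(0,\bar\varepsilon)$, there exists $x=x_{\rho,\varepsilon}(w)\in C$ with $\|x-\bar x\|_X<r$ such that*

(i) *$x$ is an $\varepsilon$-minimizer of $\mathcal L_\rho(\cdot,w)$ on $U_r$,*

(ii) *$\operatorname{dist}(-\mathcal L_\rho'(x,w),\mathcal N_C(x))\le\varepsilon^{1/2}$,*

(iii) *$\sup_{w\in B}\|x_{\rho,\varepsilon}(w)-\bar x\|_X\to0$ as $\rho\to\infty$ and $\varepsilon\to0$.*

*Proof.* Write $F:=\mathcal L_\rho(\cdot,w)$. For any $x\in U_r$ and $V:=V(x,w,\rho)$, Lemma 4.2 and (3.1) give

$$\begin{aligned}
c\|x-\bar x\|_X^2&\le f(x)-f(\bar x)+MV\\
&\le F(x)-F(\bar x)+aV-\frac\rho2V^2\\
&\le F(x)-F(\bar x)+\min\Big\{aV,\ \frac{a^2}{2\rho}\Big\}.
\end{aligned}\tag{5.2}$$

Since $\bar x\in U_r$, this proves (5.1). It also shows that $F$ is bounded below on $U_r$.

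Now let $\rho\ge\bar\rho$ and $\varepsilon\in(0,\bar\varepsilon)$, and take $x$ from Proposition 2.2(a) with $S=U_r$. Then (i) holds, and (5.1) gives both $\|x-\bar x\|_X<r$ and (iii). For any $y\in C$, the point $x+t(y-x)$ therefore lies in $U_r$ for small $t>0$. Insert it into Ekeland's inequality, divide by $t$, and let $t\downarrow0$. As $F$ is differentiable at $x$ by Proposition 2.2(c), we obtain

$$\varphi(y):=F'(x)(y-x)+\varepsilon^{1/2}\|y-x\|_X\ge0=\varphi(x)\qquad\text{for all }y\in C.$$

The set $\partial\varphi(x)$ is the closed ball of radius $\varepsilon^{1/2}$ around $F'(x)$ in $X^*$, so (ii) follows from Proposition 2.2(b). □

If $X$ is reflexive and $\mathcal L_\rho(\cdot,w)$ is weakly sequentially lower semicontinuous (lsc), then an exact minimizer on $U_r$ exists. Using it in place of Ekeland's point proves the second part with $\varepsilon=0$.

Strong convergence of the method [6, Cor. 7.3] can be read off from (5.1).

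**Corollary 5.2.** *In the setting of Theorem 5.1, suppose that Algorithm 3.1 chooses $x^{k+1}$, for all large $k$, as an $\varepsilon_{k+1}$-minimizer of $\mathcal L_{\rho_k}(\cdot,w^k)$ on $U_r$, where $0\le\varepsilon_k\to0$. Then $x^k\to\bar x$ strongly.*

*Proof.* By Step 3, either $\rho_k\to\infty$, or $V_{k+1}\le\tau V_k$ for all large $k$ and thus $V_k\to0$. Hence, by (5.1),

$$c\|x^{k+1}-\bar x\|_X^2\le\varepsilon_{k+1}+\min\Big\{aV_{k+1},\ \frac{a^2}{2\rho_k}\Big\}\to0.\qquad\square$$

This completes the proof of the main result of [6]. The following example shows why we work with the growth of the exact penalty function rather than that of $\mathcal L_\rho(\cdot,w)$.

**Example 5.3.** Let $X=Y=H=C=\mathbb R$, $K=\mathcal K=\{0\}$, and $f(x)=G(x)=x^2$. Then SOSC holds at $(\bar x,\bar\lambda)=(0,0)$. For $w=-2$, we have $\mathcal L_\rho(x,w)=-x^2+\rho x^4/2$, so $\bar x$ is a strict local *maximizer* of the subproblem for every $\rho$. The minimizers are $\pm\rho^{-1/2}$. In particular, the order $1/\rho$ in (5.1) cannot be improved.

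We finally consider SOSC with respect to $Y$. Here Lemma 4.2 involves $d_K$, whereas the algorithm controls $d_{\mathcal K}$. A compactness argument of the kind used in Ehrling's lemma [15] connects the two. The result contains [6, Prop. 7.4, Cor. 7.5].

**Proposition 5.4.** *Let $(\bar x,\bar\lambda)\in X\times Y^*$ be a KKT point of $(P_Y)$ satisfying SOSC with respect to $Y$, and let $M,c,\bar r$ be given by Lemma 4.2. Let $r\in(0,\bar r]$, and let $B\subseteq H$ be nonempty and bounded.*

(a) *If $G(U_r)$ is relatively compact in $Y$, then the second part of Theorem 5.1 holds for suitable $\bar\rho,\bar\varepsilon>0$, and Corollary 5.2 remains valid.*

(b) *Suppose that $X$ is reflexive, $f$ is weakly sequentially lsc, and $G$ maps weakly convergent sequences to strongly convergent sequences in $Y$. Then (a) applies, and $\mathcal L_\rho(\cdot,w)$ attains its minimum on $U_r$ for all $w\in B$ and $\rho>0$. For $\rho\ge\bar\rho$, these minimizers are local minimizers on $C$, and they converge to $\bar x$ uniformly in $w\in B$ as $\rho\to\infty$.*

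*Proof.* (a) Fix $\theta>0$. The set $\{y\in\operatorname{cl}_YG(U_r):Md_K(y)\ge\theta\}$ is compact and disjoint from $K=e^{-1}(\mathcal K)$. On this set, $d_{\mathcal K}$ is positive, so the continuous function $Md_K/d_{\mathcal K}$ has an upper bound $M_\theta>0$. Thus

$$Md_K(G(x))\le\theta+M_\theta\, d_{\mathcal K}(G(x))\qquad\text{for all }x\in U_r.$$

Combine this with (4.1) and put $a_\theta:=M_\theta+\sup_{w\in B}\|w\|_H$. Then (5.2) holds with $M_\theta,a_\theta$ in place of $M,a$ and with $\theta$ added on the right. Hence $\mathcal L_\rho(\cdot,w)$ is bounded below on $U_r$, and its $\varepsilon$-minimizers satisfy

$$c\|x-\bar x\|_X^2\le\theta+\varepsilon+\min\Big\{a_\theta V(x,w,\rho),\ \frac{a_\theta^2}{2\rho}\Big\}. \tag{5.3}$$

Taking $\theta=\bar\varepsilon:=cr^2/4$ and $\bar\rho:=a_\theta^2/(cr^2)$ gives $\|x-\bar x\|_X<r$ for $\rho\ge\bar\rho$ and $\varepsilon<\bar\varepsilon$. Points satisfying (i) and (ii) are then obtained as before. In the situations of (iii) and of Corollary 5.2, (5.3) bounds the upper limit of $c\|x-\bar x\|_X^2$ by $\theta$, uniformly in $w$. Since $\theta>0$ is arbitrary, both convergence assertions follow.

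(b) If $x^k$ converges weakly to $x$, then $G(x^k)\to G(x)$, as one sees by applying the assumption to $x^1,x,x^2,x,\dots$. The set $U_r$ is weakly sequentially compact. Hence $G(U_r)$ is compact, and the weakly sequentially lsc function $\mathcal L_\rho(\cdot,w)$ attains its minimum on $U_r$. The remaining claims follow from (5.3) with $\varepsilon=0$. □

## 6 Final Remarks

Under SOSC with respect to $H$, the local theory of [6] reduces to Lemma 4.2 and the computation (5.2). The proof also shows that $\varepsilon$-minimizers of the localized subproblems lie within $O(\varepsilon^{1/2}+\rho^{-1/2})$ of $\bar x$, uniformly over bounded multiplier estimates. As in [6], the convergence statement presupposes that the subproblem solver returns such localized minimizers, and it makes no assertion about the multipliers.

Estimate (5.1) holds for each individual $w\in H$ with $a=M+\|w\|_H$. The proof of Corollary 5.2 therefore needs no fixed set $B$. It suffices that $\{w^k\}$ is bounded if $\{\rho_k\}$ is bounded, and that $\|w^k\|_H^2/\rho_k\to0$ otherwise. The elastic safeguarding rule of [3, Alg. 2.2] has both properties.
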